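\documentclass[11pt]{article}
\usepackage{indentfirst}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Miss Distance in Integrated Guidance and Control with a Fast Linear Airframe: Three Dimensions versus the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least miss distance that any integrated guidance and control law can guarantee is studied for a constant-speed pursuer and evader, initially apart, with exact nonlinear kinematics. The pursuer is faster and has the larger net sustained acceleration. It knows the state and is steered by bounded fins through a stable, axisymmetric, linear airframe with a small time constant $\tau$. In three dimensions the optimum is $\mu\tau^2+O(\tau^3)$ from every initial state, with an explicit $\mu$ that accounts for bounded airframe disturbances. In the plane even the order can be different. Suppose that there are no airframe disturbances and that the airframe has relative degree $m\ge1$. The planar optimum has order $\tau^2$ if the pursuer-to-evader ratio of sustained turn rates is below $2+2\sqrt2$. Above that ratio it has order exactly $\tau^{3+2/m}$ on an open set of initial states, and from every initial state if the ratio is large enough. For a second-order airframe, a planar model can thus give a miss of order $\tau^4$ when no three-dimensional law improves on order $\tau^2$.

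\medskip
\noindent\textbf{Key words:} Integrated guidance and control; Pursuit-evasion game; Miss distance; Planar reduction.
\end{abstract}

\section*{Nomenclature}
\noindent\begin{tabular}{@{}lcl@{}}
$d$ &=& dimension of the engagement, $2$ or $3$\\
$\rho,\ \nu,\ r$ &=& relative position, relative velocity, and range $|\rho|$\\
$V_P,\ V_E$ &=& speeds of the pursuer and the evader\\
$e_P,\ e_E$ &=& unit vectors along their velocities\\
$a_P,\ a_E$ &=& their sustained lateral accelerations\\
$\Omega_P,\ \Omega_E,\ \Lambda$ &=& turn rates $a_P/V_P$ and $a_E/V_E$, and the ratio $\Omega_P/\Omega_E$\\
$u=u_0$ &=& normalized fin deflection\\
$u_1,\dots,u_k$ &=& normalized airframe disturbances\\
$\xi,\ \tau,\ m$ &=& state, time constant and relative degree of the airframe\\
$g_j,\ h_j$ &=& static gain and ramp response from $u_j$ to the acceleration\\
$J_d(\tau)$ &=& optimal guaranteed miss distance
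\end{tabular}

\section{Introduction}
Integrated guidance and control (IGC) commands the fins of a pursuer directly from the states of the engagement and the airframe. A main purpose is to reduce the miss distance caused by the response time of the airframe. This raises two questions. How small a miss distance can any law guarantee? Can that number be found from a planar model?

Many IGC laws are planar, such as those of \cite{Shima,YanJi}. Yan and Hou \cite{YanHou} objected both to splitting the motion into two planes and to freezing the angle between the line of sight (LOS) and the pursuer velocity. They used the small-gain theorem to design a three-dimensional (3D) law, with an input-to-state stability estimate for the LOS rate. Their analysis assumes that this angle stays acute and that the range stays above a positive constant, and it does not bound the fins. It therefore leaves both questions open.

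Optimal miss distances are known for kinematics linearized about a collision course. Gutman \cite{Gutman} solved the planar game with bounded controls and pursuer lag. Shinar and Gutman \cite{ShinarGutman} treated the 3D game, in which the control sets project to ellipses; see also \cite{Medinah}. Hayoun and Shima \cite{Hayoun} characterized the existence of a zero-miss capture zone for dynamics of arbitrary order. The resulting laws are still applied to nonlinear engagements by linearizing about the current LOS \cite{Mudrik}. In the linear theory, however, the collision geometry is a fixed parameter which neither player can change.

With exact kinematics, the classical results concern vehicles without airframe dynamics. They include the capture conditions of Cockayne \cite{Cockayne} in the plane and Rublein \cite{Rublein} in space, and the minimum capture radius of Breakwell and Merz \cite{Breakwell}. Recent feedback designs \cite{WangKrstic,Patra} also command the turn rate directly. We know of no earlier determination of the optimal miss distance, even asymptotically, that keeps both the exact constant-speed kinematics and the airframe.

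In this paper both are kept. The pursuer is superior in speed and in net sustained acceleration, and its airframe is linear, stable and axisymmetric, with time constant $\tau\to0$. Theorem \ref{T3} shows that the 3D optimum is $\mu\tau^2+O(\tau^3)$ from every initial state of positive range, however many passes the pursuer makes. The constant $\mu$ is that of the scalar linear game. The zero-effort miss and the evasive maneuver normal to the collision plane, which we use in the proof, also come from the linear theory \cite{Gutman,ShinarGutman}.

The scalar linear game is usually derived from a planar model. Theorem \ref{T2} shows that it can nevertheless give the wrong order for the planar game. Assume no airframe disturbances and relative degree $m\ge1$. If the turn-rate ratio $\Lambda$ is below $2+2\sqrt2$, the planar optimum has order $\tau^2$. If $\Lambda>2+2\sqrt2$, it has order $\tau^{3+2/m}$ on an open set of initial states, and everywhere once $\Lambda$ is large.

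The reason is geometric. When the velocity of a planar evader is perpendicular to the relative velocity, its turns have no first-order effect on the miss. An agile pursuer can impose this geometry up to an angle of order $\tau$, and no better. A 3D evader always has a second direction in which to turn.

Section \ref{Smodel} sets up the model. Section \ref{Sspace} gives the 3D law and the matching lower bound, Section \ref{Splane} treats the plane, and Section \ref{Sconc} concludes.

\section{Model Derivation}\label{Smodel}
Let $\rho\in\mathbb R^d$ be the position of the evader relative to the pursuer. Let the columns of the $d\times(d-1)$ matrix $N$ be an orthonormal, nonrolling frame of $e_P^\perp$, and let $a\in\mathbb R^{d-1}$ be the pursuer acceleration in this frame. The IGC model is
\begin{subequations}\label{model}
\begin{gather}
\dot\rho=\nu=V_Ee_E-V_Pe_P,\qquad V_E\dot e_E=w,\qquad V_P\dot e_P=Na,\qquad V_P\dot N=-e_Pa^T,\\
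\tau\dot\xi=A\xi+\sum_{j=0}^kB_ju_j,\qquad a=C\xi+\sum_{j=0}^kD_ju_j.\label{airframe}
\end{gather}
\end{subequations}
Eq. \eqref{airframe} holds in each of the $d-1$ lateral channels with the same coefficients, and $A$ is Hurwitz. All inputs are measurable. The pursuer chooses $u=u_0\in\mathbb R^{d-1}$ with Euclidean norm $|u|\le1$. The evader chooses $w\perp e_E$ with $|w|\le a_E$, and also the disturbances $u_1,\dots,u_k$ with $|u_j|\le1$. The case $k=0$ has no airframe disturbances.

Define
\begin{gather*}
g_j=D_j-CA^{-1}B_j,\qquad h_j(\theta)=D_j\theta+\int_0^\theta(\theta-t)Ce^{At}B_j\,dt,\\
a_P=g_0-\sum_{j\ge1}|g_j|,\qquad H=|h_0|-\sum_{j\ge1}|h_j|.
\end{gather*}
We assume throughout that
\begin{equation}\label{standing}
V_P>V_E>0,\qquad a_P>a_E>0,\qquad r(0)>0.
\end{equation}
The relative degree is the integer $m\ge0$ such that $h_0$ vanishes to order $m+1$ at zero. For a statically stable axisymmetric vehicle, the airframe of \cite{YanHou}, linearized in the aerodynamic angles at zero roll rate, has the form \eqref{airframe} with $m=2$. Direct fin lift, $D_0\ne0$, gives $m=0$.

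All data other than $\tau$, including the initial state, are fixed. The positive constants $c,K$ and those in $O(\cdot)$ do not depend on $\tau$, time or the inputs. Since $A$ is Hurwitz, $\xi$, $a$, $\dot\nu$ and $\dot N$ are $O(1)$. Also $V_P-V_E\le|\nu|\le V_P+V_E$. Eq. \eqref{airframe} gives
\begin{equation}\label{static}
a=\sum_{j\ge0}g_ju_j+\tau CA^{-1}\dot\xi .
\end{equation}
Put $F(s,\xi)=\int_0^s(s-t)Ce^{At/\tau}\xi\,dt$. Then $\partial_sF=O(\tau)$ and $F=O(\tau s)$. Variation of constants and integration by parts give, respectively,
\begin{gather}
\int_0^T(T-t)a\,dt=F(T,\xi(0))+\sum_{j\ge0}\int_0^T\tau h_j\Big(\frac{T-t}\tau\Big)u_j\,dt,\label{ramp}\\
F(s,\dot\xi)=\partial_sF(s,\xi)-sa+\tau\sum_{j\ge0}h_j(s/\tau)u_j.\label{Fdot}
\end{gather}

Each $h_j$ is analytic, with $h_j(\theta)=O(\theta)$ and $h_j(\theta)=g_j\theta+O(1)$ on $[0,\infty)$. Hence $H(\theta)=a_P\theta+O(1)$, and
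\begin{equation}\label{mu}
\mu(b)=\max_{\theta\ge0}\int_0^\theta\big(bt-H(t)\big)\,dt,\qquad 0\le b<a_P,
\end{equation}
is finite, nondecreasing and convex. If $k=0$, then
\begin{equation}\label{Hsize}
c\min\{\theta^{m+2},\theta^2\}\le\int_0^\theta H\,dt\le K\theta^{m+2}\qquad(\theta\ge0).
\end{equation}
It follows that, for $k=0$ and small $b$,
\begin{equation}\label{musmall}
\mu(b)=O(b^{1+2/m})\quad\text{if }m\ge1,\qquad \mu(b)=0\quad\text{if }m=0.
\end{equation}

\section{Three-Dimensional Law Design and Its Optimality}\label{Sspace}
We first construct a law that works for both $d=2$ and $d=3$. We then show that for $d=3$ no law improves on its leading term.

\subsection{Concepts and Preliminaries}
A \emph{law} is a nonanticipative map from evader inputs to fin deflections \cite{Elliott}: inputs that agree almost everywhere on $[0,t]$ produce deflections that agree almost everywhere on $[0,t]$. Set
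\[
J_d(\tau)=\inf_{\text{laws}}\ \sup_{(w,u_1,\dots,u_k)}\ \inf_{t\ge0}r(t).
\]
A law may thus use the current evader acceleration, although those constructed below use only the state history.

For lower bounds we describe the evader input piece by piece. Each piece is chosen from the history at its start, and ends after a fixed duration or at a first hitting time. The pieces do not accumulate. By nonanticipativity and induction over the pieces, such a rule produces an admissible input against any law.

Let $\Pi$ be the orthogonal projection onto $\nu^\perp$, and let $M=\Pi N:\mathbb R^{d-1}\to\nu^\perp$. On a collision course, this is the matrix $M(t)$ of \cite{YanHou} up to the choice of frames.

\begin{lemma}\label{Lproj}
The map $M$ is invertible, with $\|M\|\le1$ and $\|M^{-1}\|=O(1)$. For $w\perp e_E$ we have $|M^{-1}\Pi w|\le\kappa|w|$, where
\[
\kappa=1\quad(d=3),\qquad \kappa=\frac{|e_E\cdot\nu|}{|e_P\cdot\nu|}\le1\quad(d=2).
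\]
\end{lemma}
\begin{proof}
Take a plane containing $e_P$ and $e_E$, and hence $\nu$. If $d=3$, its normal is fixed by $\Pi$. The unit normals of $e_P$ and $e_E$ within the plane are mapped into the plane, to parallel vectors of lengths $|e_P\cdot\nu|/|\nu|$ and $|e_E\cdot\nu|/|\nu|$. Finally, $|e_P\cdot\nu|\ge V_P-V_E$ and
\[
(e_P\cdot\nu)^2-(e_E\cdot\nu)^2=(V_P^2-V_E^2)\big(1-(e_P\cdot e_E)^2\big)\ge0.\qedhere
\]
\end{proof}

\subsection{IGC Law Design}
The first phase reaches a collision course and holds it until the range is of order $\tau$.

\begin{lemma}\label{Lapproach}
There is $K_0$ such that, for every $L\ge K_0$ and all small $\tau$, the pursuer can force in time $O(1)$ a state with
\[
r=L\tau,\qquad \rho\cdot\nu<0,\qquad |\Pi\rho|\le K_0\tau r.
\]
\end{lemma}
\begin{proof}
Put $\varepsilon=(a_P-a_E)/(3V_P)$. We first show how to track a unit vector $e_*(t)$ that satisfies
\begin{equation}\label{speed}
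|\dot e_*|\le a_E/V_P+\varepsilon .
\end{equation}
Let $\delta$ be the angle between $e_P$ and $e_*$. At sampling times spaced by $\Delta$, choose $u$ so that $Nu$ points along a shortest arc from $e_P$ to $e_*$ and $|u|=\min\{1,V_P\delta/(g_0\Delta)\}$. Hold it for one period. By \eqref{static},
\[
e_P(t+\Delta)=e_P(t)+\frac{N(t)}{V_P}\Big(g_0\Delta u+\sum_{j\ge1}g_j\int_t^{t+\Delta}u_j\Big)+O(\tau+\Delta^2).
\]
Take $\Delta$ to be a large fixed multiple of $\tau$. For small $\tau$, the triangle inequality on the sphere gives
\begin{align*}
\delta(t+\Delta)&\le\max\Big\{\delta(t)-\frac{g_0\Delta}{V_P},0\Big\}+\Big(\frac{g_0-a_P+a_E}{V_P}+\varepsilon\Big)\Delta+O(\tau+\Delta^2)\\
&\le\max\{\delta(t),g_0\Delta/V_P\}-\varepsilon\Delta .
\end{align*}
After a transient of length at most $\pi/\varepsilon+1$, we therefore have $\delta\le K_1\tau$ for as long as \eqref{speed} holds.

The pursuer begins by tracking a constant direction. As $V_P>V_E$, the range exceeds any prescribed value in bounded time. It then tracks the collision heading, defined by
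\[
V_Pe_*=V_Ee_E+\lambda\ell,\qquad \ell=\rho/r,\qquad
\lambda=-V_E\,e_E\cdot\ell+\sqrt{V_P^2-V_E^2+V_E^2(e_E\cdot\ell)^2}.
\]
This unit vector is a smooth function of $(e_E,\ell)$, and $\lambda\ge V_P-V_E$. We have
\begin{equation}\label{course}
\nu=-\lambda\ell+O(\delta),\qquad |\dot\ell|=O(\delta/r).
\end{equation}
If $\ell$ is held fixed, $V_P\dot e_*-w$ is parallel to $\ell$. Lemma \ref{Lproj}, applied to the headings $e_*$ and $e_E$, then gives $V_P|\dot e_*|\le a_E$. Allowing $\ell$ to move, we obtain $|\dot e_*|\le a_E/V_P+K_2\delta/r$.

Start this stage at a range so large that $r>\max\{1,K_2\pi/\varepsilon\}$ throughout the transient. Then \eqref{speed} holds during the transient. By continuity it persists while $r\ge2K_1K_2\tau/\varepsilon$, since $\delta\le K_1\tau$ implies $K_2\delta/r\le\varepsilon/2$ there. After the transient, \eqref{course} gives $\dot r\le-(V_P-V_E)/2$ and $|\Pi\ell|=O(\tau)$, which proves the lemma.
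\end{proof}

The second phase uses the airframe state. It is essential below that the whole error of linearization acts like an increase of order $\tau$ in the evader acceleration.

\begin{lemma}\label{Lterminal}
For each $\eta>0$ there is $L_0$ with the following property. Fix $L\ge L_0$ and let $\tau$ be small. Suppose that at some time
\begin{equation}\label{entry}
s_0:=-\frac{\rho\cdot\nu}{|\nu|^2}\in[L_0\tau,L\tau],\qquad
|M^{-1}\Pi\rho|\le\tfrac12(a_P-\kappa a_E-\eta)s_0^2 .
\end{equation}
Then for every $\varepsilon>0$ the pursuer can force, within time $2L\tau$,
\[
r\le\tau^2\mu(\kappa a_E+K\tau)+\varepsilon .
\]
Here $\kappa$ is evaluated at the initial time, and $K$ may depend on $L$ but not on $\varepsilon$.
\end{lemma}
\begin{proof}
Freeze $\Pi$, $M$, $\kappa$ and $\nu_0=\nu$ at the initial time. Define the time to go and the zero-effort miss by
\[
s=-\frac{\rho\cdot\nu_0}{\nu\cdot\nu_0},\qquad \zeta=M^{-1}\Pi(\rho+s\nu)-F(s,\xi).
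\]
We have $\dot s=-1-s(\dot\nu\cdot\nu_0)/(\nu\cdot\nu_0)=-1+O(s)$. Thus $s$ decreases to zero within time $2L\tau$, and at that moment $r=|M\zeta|\le|\zeta|$. By \eqref{Fdot},
\[
\dot\zeta=(1+\dot s)(M^{-1}\Pi\nu-\partial_sF)+s(I-M^{-1}\Pi N)a+sM^{-1}\Pi w-\tau\sum_{j\ge0}h_j(s/\tau)u_j.
\]
During this phase $\Pi\nu$, $\partial_sF$ and $I-M^{-1}\Pi N$ are $O(\tau)$. Also $|M^{-1}\Pi w|\le\kappa a_E+O(\tau)$, since $e_E$ turns by $O(\tau)$. The right-hand side is $O(s)$, so changing the independent variable gives
\[
-\frac{d\zeta}{ds}=sM^{-1}\Pi w-\tau\sum_{j\ge0}h_j(s/\tau)u_j+O(\tau s).
\]
Use the feedback
\begin{equation}\label{law}
u=\sgn\big(h_0(s/\tau)\big)\,\frac{\zeta}{\max\{|\zeta|,\varepsilon\}}.
\end{equation}
It is Lipschitz in the state between the finitely many zeros of $h_0$ in $[0,L]$. Whenever $|\zeta|>\varepsilon$,
\begin{equation}\label{zineq}
-\frac{d|\zeta|}{ds}\le(\kappa a_E+K\tau)s-\tau H(s/\tau).
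\end{equation}
There is $K_3$, independent of $L$, with $|F|\le K_3\tau s$ and $\tau H(s/\tau)\ge a_Ps-K_3\tau$. If $|\zeta|>\varepsilon$ held throughout, \eqref{entry} and \eqref{zineq} would bound its final value by
\[
\tfrac12(K\tau-\eta)s_0^2+2K_3\tau s_0.
\]
This is negative when $L_0=8K_3/\eta$ and $K\tau<\eta/2$, which is impossible. Integrating \eqref{zineq} from the last time at which $|\zeta|\le\varepsilon$ now gives the claim.
\end{proof}

At the state supplied by Lemma \ref{Lapproach}, $s_0$ is comparable to $L\tau$ and $|M^{-1}\Pi\rho|=O(\tau s_0)$, with constants independent of $L$. For large $L$, Lemma \ref{Lterminal} therefore applies with $\eta=(a_P-a_E)/2$. Since $\kappa\le1$ and the convex function $\mu$ is Lipschitz near $a_E$,
\begin{equation}\label{upper}
J_d(\tau)\le\tau^2\mu(a_E+K\tau)=\mu(a_E)\tau^2+O(\tau^3),\qquad d=2,3.
\end{equation}

\subsection{Lower Bound for All Laws}
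\begin{lemma}\label{Ldodge}
Suppose that $r=T|\nu|$ at some time, taken as $t=0$, and that $T>0$ is less than a small constant independent of $\tau$.

(a) For all inputs, $r^2$ is convex on $[0,3T]$, and
\[
r(t)\ge|t-T|\,|\nu(0)|-KT^2\quad(0\le t\le3T),\qquad r(3T)\ge\tfrac32T|\nu(3T)|.
\]

(b) Let $n\perp\nu(0)$ be a unit vector. Let $p_E$ and $p_P$ be the lengths of its projections onto $e_E(0)^\perp$ and $e_P(0)^\perp$. The evader has an input on $[0,3T]$, depending only on the state at $t=0$, such that for every $u$,
\begin{equation}\label{dodge}
\min_{[0,3T]}r\ge\tfrac12p_Ea_ET^2-p_P\tau^2\int_0^{T/\tau}H\,dt-KT^3.
\end{equation}
\end{lemma}
\begin{proof}
Part (a) follows from $\rho(t)=\rho(0)+t\nu(0)+O(T^2)$ and $\frac12\frac{d^2}{dt^2}r^2=|\nu|^2+O(T)$.

For (b), put $n_0=N(0)^Tn$, so that $|n_0|=p_P$. By \eqref{ramp},
\[
n\cdot\rho(T)=y+\int_0^T(T-t)\,n\cdot w\,dt-\sum_{j\ge0}\int_0^T\tau h_j\Big(\frac{T-t}\tau\Big)\,n_0\cdot u_j\,dt+O(T^3),
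\]
where $y=n\cdot\rho(0)-n_0\cdot F(T,\xi(0))$. Replace $n$ by $-n$ if necessary, so that $y\ge0$. The evader turns at full rate toward $n$, which gives $n\cdot w=p_Ea_E+O(T)$. It chooses each $u_j$, $j\ge1$, to maximize the right-hand side. Thus $n\cdot\rho(T)\ge Q-O(T^3)$, where $Q=O(T^2)$ denotes the first two terms on the right of \eqref{dodge}.

If $r(t)<Q$ for some $t\in[0,3T]$, then $|t-T|=O(T^2)$ by (a). Since $n\cdot\nu=O(T)$, it follows that $r(t)\ge n\cdot\rho(t)\ge Q-O(T^3)$.
\end{proof}

We call the input in (b) a \emph{dodge} with parameter $T$.

Let $d=3$. If $\mu(a_E)=0$, no lower bound is needed. Otherwise let $\theta>0$ attain the maximum in \eqref{mu} for $b=a_E$, and put $T=\theta\tau$. For small $\tau$ we have $r>T|\nu|$ initially. The evader flies straight until $r=T|\nu|$. It then dodges with $n$ perpendicular to both $e_P$ and $e_E$, so that $p_E=p_P=1$. During the dodge,
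\[
r\ge\mu(a_E)\tau^2-O(\tau^3).
\]
At its end $r>T|\nu|$ again, and the rule is repeated. Between dodges $r\ge c\tau$. Together with \eqref{upper}, this proves the first main result.

\begin{theorem}\label{T3}
Consider the model \eqref{model} with $d=3$ and $A$ Hurwitz, under \eqref{standing}. For every initial state,
\[
J_3(\tau)=\tau^2\max_{\theta\ge0}\int_0^\theta\Big(a_Et+\sum_{j\ge1}|h_j(t)|-|h_0(t)|\Big)dt+O(\tau^3)\qquad(\tau\to0).
\]
A law that uses only the state history guarantees this miss distance, up to $O(\tau^3)$, in a time bounded independently of $\tau$.
\end{theorem}

\begin{remark}
Since $H(t)\le|D_0|t+O(t^2)$, the coefficient $\mu(a_E)$ is positive when $|D_0|<a_E$, and in particular when $m\ge1$. The acute angle between LOS and pursuer velocity, assumed in \cite{YanHou}, is produced here by the first phase, because $V_P\,e_*\cdot\ell\ge(V_P^2-V_E^2)^{1/2}$. The airframe state $\xi$ is needed only during the last $O(\tau)$ units of time.
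\end{remark}

\section{Planar Law Design and Its Optimality}\label{Splane}
In this section $d=2$ and $k=0$, so $a_P=g_0$ and $H=|h_0|$. Let $\gamma$ and $\chi$ be the heading angles of the pursuer and the evader, with $N$ oriented so that $V_P\dot\gamma=a$. Put $\varphi=\gamma-\chi$. Both $\kappa$ in Lemma \ref{Lterminal} and $p_E$ in Lemma \ref{Ldodge} are comparable to $|e_E\cdot\nu|=|V_E-V_P\cos\varphi|$. The zeros of this expression are simple, so
\begin{equation}\label{aspect}
c\dist(\varphi,\mathcal C)\le\kappa,\ p_E\le K\dist(\varphi,\mathcal C),\qquad
\mathcal C=\{\varphi:\cos\varphi=V_E/V_P\}.
\end{equation}
The miss distance thus depends on how close to $\mathcal C$ the pursuer can bring $\varphi$ while it closes on the evader.

\subsection{Reduction to a Linear Game}
Fix $\varphi_*\in\mathcal C$, and define
\[
U=\sqrt{V_P^2-V_E^2},\qquad s=r/U,\qquad \psi=\tau CA^{-1}\xi/V_P=O(\tau),\qquad \omega=\dot\chi/\Omega_P.
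\]
Then $|\omega|\le1/\Lambda$, and $\dot\gamma=\Omega_Pu+\dot\psi$ by \eqref{static}. With $\times$ denoting the scalar cross product, put
\begin{equation}\label{XY}
X=-\frac{\rho\times\nu+V_P\psi\,\rho\cdot e_P}{\Omega_Pr^2},\qquad
Y=\frac{\varphi-\varphi_*-\psi}{\Omega_Ps}.
\end{equation}
Apart from the term in $\psi$, the quantity $-\Omega_PX$ is the LOS rate. A prime on $X$ or $Y$ denotes differentiation with respect to $\sigma=-\log s$.

\begin{lemma}\label{Lreduce}
Given $R,\eta>0$, there are $s_1,L_1>0$ such that, while $L_1\tau\le s\le s_1$, $\rho\cdot\nu<0$ and $|X|,|Y|\le R$, we have $\dot s\le-1/2$ and
\begin{equation}\label{lin}
X'=2X+u+\varepsilon_1,\qquad Y'=Y+u-\omega+\varepsilon_2,\qquad|\varepsilon_1|,|\varepsilon_2|\le\eta.
\end{equation}
The number $s_1$ depends only on $R,\eta,V_P,V_E,\Omega_P$ and an upper bound for $\Omega_E$.
\end{lemma}
\begin{proof}
In this proof the constants in $O(s)$ and $O(s^2)$ depend only on the data just listed. Take $L_1$ so large that $|\psi|\le\Omega_Ps$. Then $\rho\times\nu=O(s^2)$ and $\varphi-\varphi_*=O(s)$. At $\varphi=\varphi_*$ one has $|\nu|=U$, $e_E\cdot\nu=0$ and $e_P\cdot\nu=-U^2/V_P$. Hence
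\begin{equation}\label{geom}
\rho=-s\nu+O(s^2),\quad \dot s=-1+O(s),\quad e_E\cdot\nu=O(s),\quad e_P\cdot\nu=-U^2/V_P+O(s).
\end{equation}
Since $\frac d{dt}(\rho\times\nu)=V_E\dot\chi\,\rho\cdot e_E-V_P\dot\gamma\,\rho\cdot e_P$, the terms in $\dot\psi$ cancel in the derivative of $\Omega_PU^2s^2X$. We obtain
\[
\frac d{dt}(s^2X)=su+O(s^2)+O(\tau),\qquad \frac d{dt}(sY)=u-\omega .
\]
As $\dot\sigma=(1+O(s))/s$, the equations in \eqref{lin} hold with errors $O(s)+O(\tau/s)$. Choose $s_1$ small and $L_1$ large.
\end{proof}

System \eqref{lin} describes interception at a prescribed relative heading; related problems with quadratic costs are studied in \cite{Shaferman}. We need to know when bounded controls can keep it bounded. Put
\[
\beta_*=\frac1{2+2\sqrt2}=\frac{\sqrt2-1}2,\qquad X_*=\frac1{2\sqrt2},\qquad
\Phi(X)=\sqrt{(1+2X_*)(1+2X)}-1-\beta_*.
\]
The function $\Phi$ is increasing and strictly concave, and $\Phi(\pm X_*)=\pm1/2$. Therefore
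\[
\mathcal K=\{(X,Y):\ |X|<1/2,\ -\Phi(-X)\le Y\le\Phi(X)\}
\]
is a compact neighborhood of the origin, contained in $[-X_*,X_*]\times[-1/2,1/2]$. It is bounded by two arcs that meet only at $\pm(X_*,1/2)$.

\begin{lemma}\label{Lgame}
Consider \eqref{lin} with $|u|\le1$ and $|\omega|\le\beta$.

(a) If $\beta<\beta_*$, there are $\eta>0$ and a Lipschitz feedback $u(X,Y)$ that makes $\mathcal K$ invariant for all $\omega,\varepsilon_1,\varepsilon_2$.

(b) If $\beta>\beta_*$ and $R>0$, there are $\eta,\Sigma>0$ and a rule that chooses $\omega$ in finitely many constant pieces, each from the state at its start, under which no solution stays in $[-R,R]^2$ for the first $\Sigma$ units of $\sigma$.
\end{lemma}
\begin{proof}
(a) Write $\Phi_X=d\Phi/dX$. We have $(1+2X)\Phi_X=\Phi+1+\beta_*$. On the upper arc $Y=\Phi(X)$, this gives
\begin{equation}\label{normal}
(Y-\Phi(X))'=-\beta_*-\omega+(1-u)(\Phi_X-1)+\varepsilon_2-\Phi_X\varepsilon_1 .
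\end{equation}
Along this arc $\Phi_X$ decreases from $1+\sqrt2$ to $1$. Put $g=\beta_*-\beta$, and choose a small $\delta>0$ with $2(\Phi_X-1)\le g/2$ on $[X_*-\delta,X_*]$. The part of the upper arc with $X\le X_*-\delta$ is disjoint from its reflection through the origin. Choose a Lipschitz function $u$ with values in $[-1,1]$ that equals $1$ on this part and $-1$ on its reflection.

With $\eta=g/8$, the right-hand side of \eqref{normal} is uniformly negative on the whole upper arc. By continuity, $Y-\Phi(X)$ decreases in a neighborhood of that arc. The same computation applies to $-Y-\Phi(-X)$ near the lower arc. Neither constraint can therefore be violated.

(b) Choose $\eta$ with $g:=\beta-3\eta-\beta_*>0$, and put $Z=Y-X$. Hold $\omega$ constant for a duration $\log(1+x)$, where $0<x\le\sqrt2$. Since $\int_0^{\log(1+x)}(e^{2t}-e^t)\,dt=x^2/2$, the new value of $Z$ is
\[
Z^+=(1+x)(Z-xX)-\omega x+E,\qquad |E|\le x^2/2+3\eta x .
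\]
One of the choices $\omega=\pm\beta$, determined by the sign of $Z-xX$, ensures
\[
|Z^+|\ge(1+x)|Z-xX|+(\beta_*+g)x-x^2/2 .
\]
By symmetry suppose that $0\le Z\le2R$. If $X\ge Z+\beta_*$, take $x=\sqrt2$. Then $(1+x)(xX-Z)\ge Z+(2+\sqrt2)\beta_*$, and
\[
|Z^+|\ge Z+(2+2\sqrt2)\beta_*-1+gx=Z+gx .
\]
If $X<Z+\beta_*$, take $x=\min\{\sqrt2,g/(4R+2)\}$. Then $Z-xX\ge(1-x)Z-x\beta_*$, and
\[
|Z^+|\ge Z+gx-x^2(Z+\beta_*+\tfrac12)\ge Z+gx/2 .
\]
Each piece lasts less than one unit and increases $|Z|$ by at least $g/2$ times its duration. Since $|Z|\le2R$ in the square, $\Sigma=4R/g+2$ suffices.
\end{proof}

\subsection{Planar IGC Law Design}
Let $\Lambda>2+2\sqrt2$, and choose $\beta$ with $1/\Lambda\le\beta<\beta_*$. Take $\eta$ from Lemma \ref{Lgame}(a), and then $s_1,L_1$ from Lemma \ref{Lreduce} with $R=1$. Let $\mathcal O$ be the set of $(\rho,e_P,e_E)$ for which $0<s<s_1$, $\rho\cdot\nu<0$, and the point \eqref{XY}, computed with $\psi=0$, is interior to $\mathcal K$. This set is open, invariant under rotations, and independent of $\tau$. It contains the states with $\varphi=\varphi_*$ and $\rho=-s\nu$, $0<s<s_1$.

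Suppose that the state is in a compact subset of $\mathcal O$. For small $\tau$, the actual point $(X,Y)$ lies in $\mathcal K$. Fix a large $L\ge L_1$ and apply the feedback of Lemma \ref{Lgame}(a). The inequality $\dot s\le-1/2$ preserves $\rho\cdot\nu<0$, so $(X,Y)$ stays in $\mathcal K$ until $s=L\tau$. At that time \eqref{XY} and \eqref{geom} give $\kappa=O(L\tau)$, $s_0=s+O(s^2)$ and
\[
|M^{-1}\Pi\rho|=\frac{|\rho\times\nu|}{|e_P\cdot\nu|}\le\big(a_PX_*+O(s)+O(1/L)\big)s^2 .
\]
Since $X_*<0.36$, Lemma \ref{Lterminal} applies with margin $\eta=a_P/10$ if $L$ is large and $\tau$ is small. Therefore
\begin{equation}\label{planarupper}
J_2(\tau)\le\tau^2\mu(K\tau).
\end{equation}
By \eqref{musmall}, this is $O(\tau^{3+2/m})$ if $m\ge1$, and is zero for small $\tau$ if $m=0$.

We next extend \eqref{planarupper} to all initial states when $\Lambda$ is large. Choose units in which $V_P=\Omega_P=1$. Suppose that $\Lambda\ge2/\beta_*$ and take $\beta=\beta_*/2$. Then $\mathcal O$ depends only on the speed ratio. By Lemma \ref{Lapproach}, the pursuer can first reach the compact set $\{(\rho,e_P,e_E):r\le1\}$.

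Consider for a moment the ideal system $\dot\gamma=u$, $\dot\chi=0$. Any of its states can be steered to a chosen point of $\mathcal O$ with the same $e_E$. Indeed, turn at unit rate, through at least one full revolution, to the required heading. Since $V_P>V_E$, the vector $\nu$ takes every direction during this turn. The error in the final value of $\rho$ can therefore be removed by inserting one straight segment.

By continuity and compactness, $\{r\le1\}$ is covered by finitely many compact sets, each of which is steered into $\mathcal O$ by one such open-loop control. Under the same control, the actual headings differ from the ideal ones by $O(\tau)$ for the pursuer and by at most $t/\Lambda$ for the evader. Hence there is $\Lambda_0$, depending only on the speed ratio, such that for $\Lambda\ge\Lambda_0$ and small $\tau$ the actual system also reaches a fixed compact subset of $\mathcal O$. This proves \eqref{planarupper} for every initial state when $\Lambda\ge\Lambda_0$.

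\subsection{Planar Lower Bounds}
The evader uses two time scales: a small $T_1$, with $r>T_1|\nu|$ initially, and $T_2=o(T_1)$ as $\tau\to0$. A \emph{window} of length $3T_1$ opens whenever $r=T_1|\nu|$ outside the earlier windows. Measure time from its opening. The evader makes a preparatory maneuver until the first time $t_2$ in the window, if there is one, at which $r=T_2|\nu|$. It then dodges with parameter $T_2$. It flies straight when no input is specified.

Lemma \ref{Ldodge}(a) gives
\begin{equation}\label{t2}
t_2=T_1+O(T_2+T_1^2).
\end{equation}
The dodge thus takes place within $[T_1/2,2T_1]$. At its end $r\ge\frac32T_2|\nu|$, which exceeds the range at its start. By convexity of $r^2$, the range increases for the rest of the window, while $|\nu|$ changes by a factor $1+O(T_1)$. At the end of the window $r>T_1|\nu|$ again. Consequently $r\ge cT_2$ at all times outside the dodges. It remains to bound $p_E$ from below at $t_2$ and apply \eqref{dodge}. We do so in three cases.

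\medskip
\emph{Case 1: $m\ge1$ and $\Lambda$ is arbitrary.} The step response $\dot h_0$ vanishes at zero. Choose $\theta_1>0$ with $|\dot h_0|\le V_P\Omega_E/2$ on $[0,2\theta_1]$. Put $T_1=\theta_1\tau$ and $T_2=\theta_2\tau^{1+1/m}$, with $\theta_2>0$ to be chosen. At the opening of a window, the evader computes
\[
\varphi_0=\varphi(0)+\frac1{V_P}\int_0^{T_1}Ce^{At/\tau}\xi(0)\,dt .
\]
By \eqref{t2}, $t_2=T_1+o(\tau)$. A turn at full rate therefore gives
\[
\varphi(t_2)=\varphi_0\pm\Omega_Et_2+\frac1{V_P}\int_0^{t_2}\dot h_0\Big(\frac{t_2-t}\tau\Big)u\,dt+o(\tau).
\]
The evader picks the sign that leads away from the point of $\mathcal C$ nearest to $\varphi_0$. The integral term has modulus at most $\Omega_Et_2/2$, and the points of $\mathcal C$ are uniformly separated. Hence $\dist(\varphi(t_2),\mathcal C)\ge\Omega_ET_1/4$ for small $\tau$. By \eqref{aspect}, \eqref{dodge} and \eqref{Hsize}, the range during the dodge is at least
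\[
c\tau T_2^2-K\tau^{-m}T_2^{m+2}-KT_2^3=\tau T_2^2\big(c-K\theta_2^m-o(1)\big),
\]
with $c,K$ independent of $\theta_2$. Taking $\theta_2$ small proves $J_2(\tau)\ge c\tau^{3+2/m}$.

\medskip
\emph{Case 2: $m\ge1$ and $\Lambda<2+2\sqrt2$.} Now $T_1$ is a small constant and $T_2=\theta_2\tau$, with $0<\theta_2\le1$. In each window let $\varphi_*$ be a point of $\mathcal C$ nearest to $\varphi(0)$.

We first examine a pass that ends close to $\mathcal C$. Suppose that $0<c_0\le T_1$, $\tau\le c_0^2$, and
\begin{equation}\label{contra}
\dist(\varphi(t_2),\mathcal C)\le c_0 .
\end{equation}
For small $T_1$ this distance is attained at $\varphi_*$. For $0\le t\le t_2$ and $\bar t=t_2-t$, we have
\[
\rho(t)=-\bar t\,\nu(t)+O(\bar t^{\,2}+\tau),\qquad \varphi(t)-\varphi_*=O(\bar t+c_0).
\]
Whenever $s(t)\ge c_0$, it follows that $\bar t$ is comparable to $s$, that $\rho\cdot\nu<0$, and that $\rho\times\nu=O(s^2)$ and $\varphi-\varphi_*=O(s)$. Thus $|X|,|Y|\le R$ at all such times, with $R$ independent of $c_0$, $\theta_2$ and the small number $T_1$.

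For this $R$ and $\beta=1/\Lambda$, take $\eta$ and $\Sigma$ from Lemma \ref{Lgame}(b), and then $s_1$ and $L_1$ from Lemma \ref{Lreduce}. Fix $T_1$ so small that $s(0)\le s_1$ in every window, and put
\[
c_0=e^{-\Sigma}T_1(V_P-V_E)/U\le\min\{T_1,\ e^{-\Sigma}s(0)\}.
\]
The preparatory maneuver is the rule of Lemma \ref{Lgame}(b), with switches when $s$ first reaches the corresponding levels. Let $\tau\le\min\{c_0^2,c_0/L_1\}$. If \eqref{contra} held, Lemma \ref{Lreduce} would apply until $s$ fell to $c_0$, which happens before $t_2$ because $s(t_2)=O(\tau)$. The point $(X,Y)$ would then stay in $[-R,R]^2$ for at least $\Sigma$ units of $\sigma$, contradicting Lemma \ref{Lgame}(b).

So \eqref{contra} fails, and $p_E\ge c$ at every dodge. By \eqref{dodge} and \eqref{Hsize}, the range during a dodge is at least $\tau^2\theta_2^2(c-K\theta_2^m)-O(\tau^3)$. Taking $\theta_2$ small proves $J_2(\tau)\ge c\tau^2$.

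\medskip
\emph{Case 3: $\Lambda<1$ and the initial range exceeds $r_*=(V_P+V_E)\big(2+\pi/(\Omega_E-\Omega_P)\big)$.} We may assume $\mu(a_E)>0$. Let $T_1\le1$ be a small constant, and let $T_2=\theta\tau$, where $\theta$ attains the maximum in \eqref{mu} for $b=a_E$. We have $\frac d{dt}(\varphi-\psi)=\Omega_Pu-\dot\chi$. At all times outside the dodges, the evader turns at full rate so as to move $\varphi-\psi$ toward $2\pi\mathbb Z$, updating the direction at intervals $\tau$.

The distance from $\varphi-\psi$ to $2\pi\mathbb Z$ falls at a rate of at least $\Omega_E-\Omega_P$ until it is $O(\tau)$, and then remains so. This happens before the first window opens. A dodge adds $O(\tau)$, which is removed in time $O(\tau)$, whereas dodges are at least $T_1/2$ apart. Hence $p_E=1-O(\tau)$ at every dodge. Since $p_P\le1$ and $H\ge0$, \eqref{dodge} gives $J_2(\tau)\ge\mu(a_E)\tau^2-O(\tau^3)$.

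\medskip
These three cases, together with \eqref{upper} and \eqref{planarupper}, prove the second main result.

\begin{theorem}\label{T2}
Consider the model \eqref{model} with $d=2$, $k=0$ and $A$ Hurwitz, under \eqref{standing}. The following statements hold for all sufficiently small $\tau$.

(i) If $m\ge1$, then $J_2(\tau)\ge c\tau^{3+2/m}$ for every initial state.

(ii) If $\Lambda>2+2\sqrt2$, there is a nonempty open set of initial values $(\rho,e_P,e_E)$, independent of $\tau$, for which
\[
c\tau^{3+2/m}\le J_2(\tau)\le K\tau^{3+2/m}\quad\text{if }m\ge1,\qquad J_2(\tau)=0\quad\text{if }m=0.
\]
There is $\Lambda_0$, depending only on $V_P/V_E$, such that this holds for every initial state when $\Lambda\ge\Lambda_0$.

(iii) If $m\ge1$ and $\Lambda<2+2\sqrt2$, then $c\tau^2\le J_2(\tau)\le K\tau^2$ for every initial state.

(iv) If $\Lambda<1$ and $r(0)>r_*$, then $J_2(\tau)=\mu(a_E)\tau^2+O(\tau^3)$.
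\end{theorem}

\begin{remark}
Regard a planar initial state as a 3D one. In case (iv), the planar and 3D optima agree up to $O(\tau^3)$. In case (ii) with $m\ge1$, the ratio $J_2/J_3$ has order $\tau^{1+2/m}$. For $m=2$ the two optima have orders $\tau^4$ and $\tau^2$. In case (ii) with direct fin lift $0<|D_0|<a_E$, a planar pursuer can guarantee an arbitrarily small miss at a fixed small $\tau$, while $J_3(\tau)>0$. This quantifies the objection to planar designs raised in \cite{YanHou}.
\end{remark}

\begin{remark}
Part (ii) does not extend to general airframe disturbances. If they make $\mu(0)>0$, repeated dodges as in Section \ref{Sspace} give $J_2(\tau)\ge c\tau^2$ for every $\Lambda$, because $p_P$ is bounded away from zero.
\end{remark}

\section{Conclusions}\label{Sconc}
For a pursuer superior in speed and net sustained acceleration, with a fast, stable, axisymmetric linear airframe, the optimal 3D miss distance under exact constant-speed kinematics is $\mu(a_E)\tau^2+O(\tau^3)$. It is attained by holding a collision course and using the airframe state only at the end. In the plane, without airframe disturbances, a sufficiently agile pursuer can also control the collision geometry, and for $m\ge1$ the optimal order becomes $\tau^{3+2/m}$. A guarantee proved on a planar model can therefore be too optimistic by an unbounded factor. We have not settled the critical case $\Lambda=2+2\sqrt2$, the leading constant in Theorem \ref{T2}(ii), or whether that part holds from every initial state for all $\Lambda>2+2\sqrt2$.

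\end{document}
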